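# An omitted covariate can give the Cox model hereditary interactions of the wrong sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong heredity is often imposed on the Cox model by writing each interaction coefficient as a multiplier times the product of two main effects. We ask what the multipliers estimate when the true model has no interactions but one independent risk factor is unrecorded. We consider frailty laws, including the gamma, inverse Gaussian and lognormal, under which the observed covariates are antagonistic on the log hazard scale at every time. For independent Gaussian covariates and uncensored data, we prove that the limiting multipliers are all equal and positive, whatever the effect sizes. The fit therefore reports synergy, and the heredity-constrained adaptive Lasso selects it with probability tending to one. The same reversal holds for treatment–biomarker interactions in an uncensored randomized trial with Gaussian biomarkers and lognormal frailty. For Gaussian covariates with independent censoring, we give sufficient conditions for each sign when squared terms are also fitted. For binary or independent bounded covariates with weak effects and proportional censoring, we find the limiting multiplier explicitly. It changes sign at 50% censoring for every frailty law in the class.

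**Keywords:** Frailty; Least false parameter; Partial likelihood; Strong heredity; Total positivity

## 1. Introduction

Interactions in survival data are usually sought by fitting the Cox (1972) hazard $h_0(t)\exp\{g(X)\}$ with

$$g(X)=\sum_{j=1}^p\beta_jX_j+\sum_{j<j'}\alpha_{j,j'}X_jX_{j'}. \tag{1}$$

Wang, Shen and Thall (2014), extending Choi et al. (2010), write $\alpha_{j,j'}=\gamma_{j,j'}\beta_j\beta_{j'}$ and penalize $\beta$ and $\gamma$, so that an interaction can enter only with both of its main effects. The multiplier also has a direct meaning. Two risk factors are *synergistic* if $\gamma_{j,j'}>0$ and *antagonistic* if $\gamma_{j,j'}<0$.

Their oracle theory assumes that (1) is correct. Suppose instead that all risk factors act multiplicatively, and that one of them is independent of the others and is not recorded. What do the multipliers estimate? Frail subjects are removed fastest from the groups at highest risk, and for the usual frailty laws this makes the recorded factors antagonistic at every time. One would therefore expect negative multipliers.

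Omitted covariates in the Cox model have been studied extensively. Struthers and Kalbfleisch (1986) and Lin and Wei (1989) describe the limit of the misspecified fit. Gail et al. (1984) and Bretagnolle and Huber-Carol (1988) study the bias of main effects. Solomon (1984) shows that misspecification can preserve their ratios to first order, and Li and Duan (1989) obtain exact proportionality for elliptical designs. Aalen et al. (2015), Bifenzi and Jacqmin-Gadda (2026) and Jeong (2026) examine the resulting distortion of the treatment hazard ratio. Haller and Ulm (2018) study by simulation how omitted prognostic factors affect treatment–biomarker interactions.

It is classical that a change of scale creates interactions of product form (Tukey, 1949; Berrington de González and Cox, 2007), and that ranking can create interactions in linear models (Thompson, 1991). We have not found a result that determines the sign of the interactions fitted by Cox regression under frailty.

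We show that the expected sign can be systematically wrong. For independent Gaussian covariates without censoring, the fitted multipliers are equal and positive whenever the true interactions are antagonistic at all times, at any effect size. Theorem 1 proves this and also treats correlation and censoring. Theorem 2 proves the reversal in an uncensored randomized trial with Gaussian recorded and unrecorded covariates. Theorem 3 covers binary and independent bounded covariates with weak effects, and shows that under proportional censoring the sign is reversed when fewer than half of the subjects are censored. The main tool for Theorem 1 is an exact identity between the score for interaction and a score for non-proportional hazards.

## 2. The Cox model with interactions and an omitted covariate

The number $p$ of covariates is fixed. Given $X$ and an unobserved variable $U$ independent of $X$, the failure time $T$ has hazard

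$$h_0(t)\exp(\eta+U),\qquad \eta=b^TX. \tag{2}$$

The partial likelihood depends on the times only through their order. We therefore measure time on the scale $\log H_0$, where $H_0$ is the cumulative baseline hazard, and put $Y=\log H_0(T)$. Then

$$P(Y>t\mid X)=S(t+\eta),\qquad S(u)=E\exp(-e^{u+U}).$$

Write $f=-S'$, $H=-\log S$, $h=f/S$ and $\ell=(\log h)'$. The hazard of $Y$ given $X=x$ is $h(t+b^Tx)$, so the true interaction at time $t$ is

$$\frac{\partial^2\log h(t+b^Tx)}{\partial x_j\,\partial x_{j'}}=b_jb_{j'}\,\ell'(t+b^Tx). \tag{3}$$

Our assumption on $U$ is that $\log h$ is concave and not affine, that is, that (3) is antagonistic. If $e^U$ has mean one and variance $\omega$, then $h(u)=e^u(1+\omega e^u)^{-1}$ for the gamma law and $h(u)=e^u(1+2\omega e^u)^{-1/2}$ for the inverse Gaussian law, so both qualify. Lemma 3 shows that normal $U$ qualifies too. Constant and positive stable frailties are excluded, because they preserve proportional hazards (Hougaard, 1986).

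Censoring is independent of all other variables. Let $G$ be its survival function on the new time scale and $\delta$ the failure indicator. Up to a constant, the population log partial likelihood is

$$L(g)=E\big[\delta\{g(X)-K(Y,g)\}\big],\qquad K(t,g)=\log E\{e^{g(X)}\mid Y\ge t\}. \tag{4}$$

In each working model below, $L$ has a unique maximizer $g^*$, which is the limit of the Cox fit (Lemma 1). Its coefficients are marked by stars.

The criterion of Wang, Shen and Thall (2014) is

$$Q_n(\beta,\gamma)=-l_n(\beta,\gamma)+\log(n)\Big\{\lambda_\beta\sum_j\frac{|\beta_j|}{|\tilde\beta_j|}+\lambda_\gamma\sum_{j<j'}\frac{|\gamma_{j,j'}|}{|\tilde\gamma_{j,j'}|}\Big\}, \tag{5}$$

where $l_n$ is the log partial likelihood of $n$ independent subjects and $(\tilde\beta,\tilde\gamma)$ is the unpenalized fit. We assume that its components are nonzero, so that (5) is defined.

## 3. Theoretical properties of the fitted interactions

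Conditions (C1)–(C3) of Appendix 1 formalize the assumptions above and hold throughout.

First let $X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, let $b\ne0$, and put $\sigma^2=b^T\Sigma b$. The limiting fit with main effects only is $c\eta$ for some $0<c<1$. Let $S_Y$ and $h_Y$ be the marginal survival and hazard functions of $Y$. Suppose that $G(t)=\exp(-\int_{-\infty}^th_C)>0$ for $t<\tau$ and $G(t)=0$ for $t>\tau$, where $\tau\le\infty$. Define

$$k(t)=h_Y(t+c\sigma^2)-h_C(t),\qquad t<\tau.$$

We call the censoring

- *light*, and put $s=1$, if $\tau=\infty$ and $k$ is nondecreasing and not constant;
- *neutral*, and put $s=0$, if $\tau=\infty$ and $k\equiv0$;
- *heavy*, and put $s=-1$, if $k$ is nonincreasing and not constant.

These cases are not exhaustive, but each occurs for every admissible frailty and every $b\neq0$. Uncensored data are light. For each $\rho>0$ there is a censoring law with $G(t)=S_Y(t+c\sigma^2)^\rho$, where $c$ is the slope under that same law, and then $s=\operatorname{sign}(1-\rho)$. If $Ee^U<\infty$ and the baseline hazard is constant, exponential or uniform censoring with a small enough mean is heavy. These facts are verified in Appendix 2.

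**Theorem 1.** *Let $X\sim N(0,\Sigma)$ and $b\neq0$, and let the censoring be light, neutral or heavy.*

(i) *(Sign reversal) Suppose that $\Sigma$ is diagonal, at least two $b_j$ are nonzero, and there is no censoring. In model (1), $\beta^*$ is a positive multiple of $b$, and there is a single constant $\gamma>0$ such that*

$$\alpha^*_{j,j'}=\gamma\,\beta_j^*\beta_{j'}^*\quad\text{for all } j<j'. \tag{6}$$

(ii) *(Correlation and censoring) If the squares $X_j^2$ are added to (1), then for every $\Sigma$ the vector $\beta^*$ is a positive multiple of $b$, and (6) holds with $\operatorname{sign}\gamma=s$.*

(iii) *(Aggregate sign) Suppose that $\xi=\Sigma b$ has at least two nonzero entries. In model (1), $\sum_{j<j'}\alpha^*_{j,j'}\xi_j\xi_{j'}$ has sign $s$. If $s=0$, then $\alpha^*=0$.*

In part (i), each pair of active covariates has no interaction given $U$, an antagonistic interaction at every time when $U$ is ignored, and a synergistic interaction in the Cox fit. Under neutral censoring the fitted interactions vanish exactly, although the model is misspecified.

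The next theorem concerns treatment–biomarker interactions.

**Theorem 2.** *Let the treatment $A\in\{0,1\}$, the biomarkers $X\sim N(0,\Sigma)$ and a nondegenerate normal variable $U$ be independent, with $0<P(A=1)<1$. Let the true hazard be $h_0(t)\exp(aA+b^TX+U)$ with $a\ne0$ and $b\ne0$, and suppose there is no censoring. In the working model $\beta_AA+\beta^TX+A\alpha^TX$, the coefficient $\beta_A^*$ has the sign of $a$, the vector $\beta^*$ is a positive multiple of $b$, and*

$$\alpha^*=\gamma\,\beta_A^*\beta^*\quad\text{for some }\gamma>0.$$

For a beneficial treatment, the fit says that patients with a worse biomarker profile have a more favourable hazard ratio. Given $U$, their hazard ratio equals that of every other patient. Ignoring $U$, it is less favourable at every time.

For weak effects we can remove normality and compute the multiplier. Let $\nu$ be the probability law with density proportional to $Gf$, which is the law of an observed failure time when $b=0$. Define

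$$\kappa_1=E_\nu\ell>0,\qquad \kappa_2=E_\nu\ell'+\operatorname{var}_\nu(\ell)-2\operatorname{cov}_\nu(\ell,h). \tag{7}$$

**Theorem 3.** *Let $X$ be bounded, with each coordinate either two-valued or independent of all the others. Replace $b$ in (2) by $\epsilon b$, keeping $G$ and the law of $U$ fixed.*

(i) *(Common multiplier) In model (1), as $\epsilon\to0$,*

$$\beta_j^*=\epsilon\kappa_1b_j+o(\epsilon),\qquad \alpha_{j,j'}^*=\epsilon^2\kappa_2b_jb_{j'}+o(\epsilon^2).$$

*Thus every multiplier with $b_jb_{j'}\neq0$ tends to $\gamma_0=\kappa_2/\kappa_1^2$.*

(ii) *(The 50% rule) Suppose that $G=S^\rho$ with $\rho\ge0$, so that the limiting censoring fraction is $\pi_C=\rho/(1+\rho)$. Then*

$$\gamma_0=\Big(\frac12-\pi_C\Big)\Big\{1-\frac{\operatorname{var}_\nu(h)}{(E_\nu h)^2}\Big\}, \tag{8}$$

*and the factor in braces lies strictly between 0 and 1.*

The first term of $\kappa_2$ is the average of the true interaction (3), and it is negative. The other two terms are positive and arise because the main effects change over time. Under the proportional censoring of Koziol and Green (1976), they outweigh the first term exactly when $\pi_C<1/2$.

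Finally, penalization does not remove these interactions.

**Corollary 1.** *Consider any of the designs above with working model (1). Let the tuning parameters, possibly data dependent, satisfy $(\lambda_\beta+\lambda_\gamma)\log n=o_p(n)$. If $Q_n(\hat\beta,\hat\gamma)\le Q_n(\tilde\beta,\tilde\gamma)$, then $\hat\beta\to\beta^*$ and $\hat\gamma_{j,j'}\hat\beta_j\hat\beta_{j'}\to\alpha^*_{j,j'}$ in probability. The same holds when (5) is restricted to the working model of Theorem 2.*

The corollary covers every global minimizer and every descent method started at the unpenalized fit. In Theorem 1(i), all interactions between active covariates are therefore selected, with positive multipliers, with probability tending to one. The same is true of the interactions between treatment and active biomarkers in Theorem 2.

## 4. Numerical results

For gamma frailty with mean one and variance $\omega$, we have $\omega h=1-S^\omega$. When $G=S^\rho$, this variable has the $\mathrm{Beta}\{1,(1+\rho)/\omega\}$ law under $\nu$. Formula (8) becomes

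$$\gamma_0=(1-2\pi_C)\,\frac{\omega(1-\pi_C)}{1+2\omega(1-\pi_C)}.$$

Table 1 evaluates this expression. Its last row shows that the bound $|\gamma_0|\le|1/2-\pi_C|$ from (8) is sharp.

**Table 1.** The weak-effect multiplier $\gamma_0$ for gamma frailty, by censoring fraction.

| $\omega$ | 0% | 25% | 40% | 50% | 75% |
|---|---|---|---|---|---|
| 0.5 | 0.250 | 0.107 | 0.038 | 0 | −0.050 |
| 1 | 0.333 | 0.150 | 0.055 | 0 | −0.083 |
| 2 | 0.400 | 0.188 | 0.071 | 0 | −0.125 |
| $\to\infty$ | 0.500 | 0.250 | 0.100 | 0 | −0.250 |

For $\omega=1$ without censoring, $\kappa_1=1/2$ and the three terms of $\kappa_2$ are $-1/6$, $1/12$ and $1/6$. Averaging the true interaction over failure times would give the multiplier $-2/3$. The Cox fit gives $+1/3$.

## 5. Discussion

These results do not contradict oracle theorems for a correctly specified model. They show that heredity gives no protection against an omitted covariate, since the false interactions are themselves hereditary. A fit in which many active pairs have similar multipliers should be compared with an additive frailty model before it is interpreted.

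At the population level, weighting failures by $w(t)$ replaces $G$ by $wG$ in (4). Suppose that $G>0$ everywhere. The weights $1/G$ of Xu and O'Quigley (2000) then reproduce the uncensored case, with its reversed sign. The weights $S/G$, which are the weak-effect form of those of Schemper et al. (2009), reproduce $\rho=1$. By (8), they remove the leading false interaction for every frailty in our class.

Two restrictions remain. When all covariates are binary, we have proved the reversal only for weak effects. Theorem 2 requires normal $U$ and no censoring. We do not know how far either restriction can be relaxed.

## Appendix 1: Regularity conditions and preliminary results

(C1) $H_0$ is an increasing bijection of $(0,\infty)$. The variable $U$ is real valued and independent of the recorded covariates. Censoring is independent of all other variables, and $P(\delta=1)>0$.

(C2) $\log h$ is concave and not affine.

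(C3) The recorded covariates are bounded, or Gaussian, or as in Theorem 2. The working model is spanned by finitely many polynomials of degree at most two which, together with the constant function, are linearly independent in $L^2$.

As a Laplace transform evaluated at $e^u$, $S$ is analytic, and $H$ is a concave function of $e^u$ vanishing at zero. Hence

$$\ell\le1,\qquad h\le H,\qquad H(u+1)\le eH(u). \tag{9}$$

By (C2) and analyticity, $\ell$ is strictly decreasing. Since $\int^\infty h=\infty$, it follows that $0<\ell<1$. Thus $h$ is strictly increasing and $S$ is log-concave. Moreover, $H$ decays exponentially at $-\infty$ and $S$ decays at least exponentially at $+\infty$.

Let $\Theta$ be the interior of $\{g:Ee^g<\infty\}$ in the working model. Write $E_t^g$ for expectation under the covariate law reweighted in proportion to $e^{g(X)}P(Y\ge t\mid X)$.

**Lemma 1.** *$L$ is concave and has a unique maximizer $g^*$. On $\Theta$ it is finite and differentiable, with derivative in the direction $z$ given by the score*

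$$\Psi_g(z)=E\big[\delta\{z(X)-E_Y^gz\}\big].$$

*If $l_n(g_n)\ge\sup l_n-o_p(n)$, then $g_n\to g^*$ in probability.*

*Proof.* The covariate law given $Y\ge t$ is equivalent to the unconditional law. Hence $K(t,\cdot)$ is lower semicontinuous and strictly convex on its domain. The Jensen and Cauchy–Schwarz inequalities give

$$-\{Eg^2/P(Y\ge t)\}^{1/2}\le K(t,g)\le\log\{Ee^g/P(Y\ge t)\}. \tag{10}$$

At $t=Y$, the probability $P(Y\ge t)$ is uniformly distributed. The lower bound is therefore integrable, locally uniformly in $g$, and so is the upper bound on $\Theta$. Thus $L<\infty$, $L$ is upper semicontinuous by Fatou's lemma, and $L$ is finite on $\Theta$. Convexity justifies differentiation under the expectation there.

For $g\neq0$, monotone convergence gives $L(rg)/r\to E\{\delta(g-\operatorname{ess\,sup}g)\}<0$ as $r\to\infty$. So $L$ has compact upper level sets, and strict concavity gives a unique maximizer.

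The complement of $\overline\Theta$ is nonempty only when there are quadratic terms in Gaussian covariates. For $g$ in this complement, $e^g$ times the Gaussian density grows on a symmetric open cone. Since $P(Y\ge t\mid X)$ is bounded below on $\{\eta\le0\}$, we get $K(t,g)=\infty$ for every $t$, and $L(g)=-\infty$.

The function $L_n=\{l_n-l_n(0)\}/n$ is the empirical version of (4). Fix $g\in\Theta$. By the Glivenko–Cantelli theorem with an integrable weight, the empirical version of $K$ converges uniformly over times at which the probability of being at risk is at least $\varepsilon$. The empirical version of (10) bounds it by $O\{(n/r)^{1/2}\}$ on a risk set of size $r$, so the remaining failures contribute $O(\varepsilon^{1/2})$. Hence $L_n(g)\to L(g)$ almost surely. For $g\notin\overline\Theta$, apply this argument with $\min(g,M)$ inside $K$ and let $M\to\infty$, to get $L_n(g)\to-\infty$.

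Thus $L_n\to L$ almost surely on a countable dense set. Convex functions that converge on a dense set to a lower semicontinuous convex function, whose domain has nonempty interior, converge epigraphically. If the limit has bounded level sets and a unique minimizer, their approximate minimizers converge to it (Rockafellar and Wets, 1998, 7.17, 7.32 and 7.33). Applying this to $-L_n$ along subsequences proves the last assertion. ∎

By concavity, a point $g\in\Theta$ equals $g^*$ if and only if all its scores vanish. Otherwise

$$\Psi_g(g^*-g)\ge L(g^*)-L(g)>0. \tag{11}$$

*Proof of Corollary 1.* The penalty is nonnegative. At the unpenalized fit it is at most $\log(n)(p\lambda_\beta+p^2\lambda_\gamma)=o_p(n)$. Hence $l_n(\hat\beta,\hat\gamma)\ge\sup l_n-o_p(n)$, and Lemma 1 applies. ∎

Call a function *unimodal* if it is nondecreasing and then nonincreasing, where either part may be absent. Let $\varphi_v$ be the $N(0,v)$ density. The next lemma is a standard consequence of total positivity.

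**Lemma 2.** *Let $a_1,a_2$ be positive continuous functions of at most exponential growth, with $a_1/a_2$ unimodal. Then $(a_1*\varphi_v)/(a_2*\varphi_v)$ is analytic and unimodal. It is constant only if $a_1/a_2$ is constant.*

*Proof.* Gaussian convolution does not increase the number of sign changes, and it preserves their order when the number is unchanged (Karlin, 1968, Chapter 5, Theorem 3.1). For each $\lambda$, the function $a_1-\lambda a_2$ has at most two sign changes, in the order $-,+,-$ if there are two. Its convolution therefore cannot take the signs $+,-,+$ at three increasing points. This proves unimodality. Gaussian convolution yields analytic functions and is injective on this class, which gives the other assertions. ∎

**Lemma 3.** *Let $S_v$ and $f_v$ denote $S$ and $f$ when $U\sim N(0,v)$, and put $\chi_d(t)=f_v(t)/S_v(t+d)$. Then $\chi_v(t)=e^{t+v/2}$, and $\chi_d$ is strictly log-concave for every $d<v$. In particular, taking $d=0$, normal $U$ satisfies (C2).*

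*Proof.* Fix $\kappa\in\mathbb R$, and let $a_1(u)=\exp(u-e^u)$ and $a_2(u)=\exp(\kappa u-e^{u+d-\kappa v})$. Completing the square gives

$$a_1*\varphi_v=f_v,\qquad (a_2*\varphi_v)(t)=e^{\kappa t+\kappa^2v/2}S_v(t+d).$$

Taking $\kappa=1$ and $d=v$ proves the first assertion.

Now let $d<v$. The function

$$\log\{a_1(u)/a_2(u)\}=(1-\kappa)u-(1-e^{d-\kappa v})e^u$$

is concave if $\kappa\ge d/v$, and increasing if $\kappa<d/v$. It is never constant. By Lemma 2, $e^{-\kappa t}\chi_d(t)$ is unimodal and nonconstant for every $\kappa$. So $(\log\chi_d)'$ crosses no level upwards and is not constant. Being analytic, it is strictly decreasing. ∎

## Appendix 2: Proof of Theorem 1

*Step 1. Reduction to the index.* We use the argument of Li and Duan (1989). Given $\eta$, the vector $X$ is independent of $(Y,\delta)$, so Jensen's inequality gives $L\{E(g\mid\eta)\}\ge L(g)$. Gaussian conditional expectation does not raise polynomial degree, and constants do not affect $L$. By uniqueness, the best additive fit is $c\eta$ and the best full quadratic fit is $c_1\eta+c_2\eta^2/2$.

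For any slope $c'$, the law of $\eta$ given $Y=t$ has density proportional to $h(t+\eta)e^{-c'\eta}$ with respect to its law under $E_t^{c'\eta}$. This density is strictly increasing for $c'=0$ and strictly decreasing for $c'=1$. So the score for $\eta$ is positive at slope 0 and negative at slope 1, for every $G$. Hence $0<c<1$.

*Step 2. The score $J=\Psi_{c\eta}(\eta^2)$ has sign $s$.* Put

$$F=f*\varphi_{\sigma^2},\qquad N(t)=\int e^{cu}S(u)\varphi_{\sigma^2}(u-t)\,du=e^{ct+c^2\sigma^2/2}S_Y(t+c\sigma^2).$$

Then $F$ is the density of $Y$. Differentiating the Gaussian kernel gives

$$E(\eta\mid Y=t)=\sigma^2F'/F,\qquad E(\eta^2\mid Y=t)=\sigma^2+\sigma^4F''/F.$$

The same formulas, with $N$ in place of $F$, give $E_t^{c\eta}\eta$ and $E_t^{c\eta}\eta^2$. Define

$$D=GF\,\{\log(F/N)\}'=\frac GN\,(F'N-FN').$$

Up to the factor $\sigma^2$, this is the expected Schoenfeld residual times the subdensity of observed failures. We have

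$$0=\Psi_{c\eta}(\eta)=\sigma^2\int D,\qquad J=\sigma^4\int\frac GN\,(F''N-FN''),$$

and both integrals converge absolutely by Lemma 1. Since $\{\log(G/N)\}'=k-c$ almost everywhere on $(-\infty,\tau)$,

$$\frac GN\,(F''N-FN'')=D'-(k-c)D. \tag{12}$$

Apart from a boundary term, the score for $\eta^2$ is therefore $-\sigma^2$ times the score for the time-dependent covariate $k(t)\eta$.

By (C2), $f(u)/\{e^{cu}S(u)\}=h(u)e^{-cu}$ is unimodal and nonconstant. By Lemma 2, so is the analytic function $F/N$. Since $\int D=0$, there is a finite $t_0<\tau$ such that $D>0$ almost everywhere on $(-\infty,t_0)$ and $D<0$ almost everywhere on $(t_0,\tau)$.

Choose $t_n\to-\infty$ with $D(t_n)\to0$, which is possible because $D$ is integrable. Choose $t_n'\uparrow\tau$, with $D(t_n')\to0$ if $\tau=\infty$. Integrating (12) and using $\int D=0$ gives

$$\frac J{\sigma^4}=\lim_n\Big[D(t_n')-\int_{t_n}^{t_n'}\{k(t)-k(t_0)\}D(t)\,dt\Big].$$

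Under light censoring the integrand is nonpositive, and negative on a set of positive measure, so $J>0$. Under neutral censoring $J=0$. Under heavy censoring the integrand is nonnegative, and positive on a set of positive measure, while $D(t_n')\le0$. So $J<0$.

*Step 3. Parts (ii) and (iii).* At $g=c\eta$, the score of $z$ depends only on $E(z\mid\eta)$. Since $E(X_jX_{j'}\mid\eta)$ equals $\xi_j\xi_{j'}\eta^2/\sigma^4$ plus a constant,

$$\Psi_{c\eta}(X_j)=0,\qquad\Psi_{c\eta}(X_jX_{j'})=J\xi_j\xi_{j'}/\sigma^4. \tag{13}$$

If $J=0$, all scores vanish and $g^*=c\eta$ in both models. Otherwise (11) gives $J\sum_{j<j'}\alpha^*_{j,j'}\xi_j\xi_{j'}>0$ in model (1), which proves (iii). In the full quadratic model it gives $Jc_2>0$.

For (ii) it remains to show that $c_1>0$, for then $\gamma=c_2/c_1^2$. Finiteness of $L(g^*)$ requires $c_2\le\sigma^{-2}$. If equality holds, it also requires $\int e^{c_1\eta}S(t+\eta)\,d\eta<\infty$, so $c_1>0$. If $c_2<\sigma^{-2}$, the score for $\eta$ vanishes. As $P(\delta=1\mid\eta)$ is nondecreasing and $S$ is strictly decreasing,

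$$0\le E(\delta\eta)=E(\delta E_Y^{g^*}\eta)<E(\delta)\,\frac{c_1}{\sigma^{-2}-c_2}. \tag{14}$$

*Step 4. Part (i).* Rescale so that $\Sigma=I$. Let $q=\sum_{j<j'}b_jb_{j'}X_jX_{j'}$, and let $g=c_1\eta+c_2q$ now denote the maximizer of $L$ over the span of $\eta$ and $q$. Uncensored data are light (Step 5), so (11) and (13) give $c_2>0$. We show that $g$ also maximizes $L$ over model (1).

Put

$$d_j=1+c_2b_j^2,\qquad r=\sum_jb_j^2/d_j<\sigma^2,\qquad w_j=b_j/(rd_j).$$

Since $2q=\eta^2-\sum_jb_j^2X_j^2$, the density defining $E_t^g$ is $\exp(-\sum_jd_jx_j^2/2)$ times a function of $\eta$. Gaussian conditioning gives

$$E_t^g(X_j\mid\eta)=w_j\eta,\qquad E_t^g(X_jX_{j'}\mid\eta)=w_jw_{j'}(\eta^2-r),\quad j\ne j'. \tag{15}$$

The density of $\eta$ under $E_t^g$ is proportional to $\exp\{c_1\eta-(r^{-1}-c_2)\eta^2/2\}S(t+\eta)$, so $c_2\le r^{-1}$. Decreasing $c_2$ slightly puts $g$ in $\Theta$. By monotone convergence of difference quotients, the left derivative of $L$ in $c_2$ is

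$$Eq-E(E_Y^gq)=-\{E(E_Y^g\eta^2)-r\}\sum_{j<j'}b_jb_{j'}w_jw_{j'}, \tag{16}$$

possibly $-\infty$. The last sum is positive.

Suppose that $c_2=r^{-1}$. Then the law of $t+\eta$ under $E_t^g$ does not depend on $t$. Taking $V$ with this law and independent of $Y$, we get

$$E(E_Y^g\eta^2)=E(V-Y)^2\ge\operatorname{var}(Y)\ge\sigma^2>r.$$

So (16) is negative, which contradicts maximality.

Hence $c_2<r^{-1}$ and $g\in\Theta$. The two score equations read $E(E_Y^g\eta)=0$ and $E(E_Y^g\eta^2)=r$. By (15), the scores of all $X_j$ and all $X_jX_{j'}$ with $j\neq j'$ vanish, so $g=g^*$. Inequality (14), with $r$ in place of $\sigma^2$, gives $c_1>0$. Thus (6) holds with $\gamma=c_2/c_1^2>0$.

*Step 5. The examples of censoring.* The function $S_Y$ is a convolution of log-concave functions, so $h_Y$ is nondecreasing. It is positive and integrable at $-\infty$, so it is not constant. Uncensored data are therefore light.

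Fix $\rho>0$. For $c'\in[0,1]$, consider the score for $\eta$ at slope $c'$ under the censoring law $S_Y(t+c'\sigma^2)^\rho$. It is continuous in $c'$ by dominated convergence, since $E_t^{c'\eta}\eta$ is monotone in $c'$. By Step 1 it is positive at 0 and negative at 1. Any zero gives the required law.

Finally, the concavity argument behind (9), applied to the frailty $e^{U+\eta}$, gives $h_Y'(t)\le h_Y(t)\le e^tEe^{U+\eta}$. If the censoring time on the scale $H_0$ is exponential with mean $\mu$ or uniform on $(0,\mu)$, then $h_C'(t)\ge e^t/\mu$. As $c<1$, we get $k'<0$ whenever $\mu e^{3\sigma^2/2}Ee^U\le1$. ∎

## Appendix 3: Proof of Theorem 2

Conditioning on $(A,\eta)$ as in Step 1 above shows that $g^*=\beta_A^*A+c_A\eta$, with a slope $c_i$ in arm $i$. We show that both slopes are positive, and that the arm at higher risk has the larger slope and the larger intercept. This gives $\gamma=(c_1-c_0)/(c_0\beta_A^*)>0$.

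Relabelling the arms and rescaling $H_0$, we may assume that $a>0$ and $EU=0$. Put $\pi_i=P(A=i)$ and $v=\operatorname{var}(\eta+U)>\sigma^2$. In the notation of Lemma 3, $Y$ has density $F_i(t)=f_v(t+ia)$ in arm $i$, and $h_v=f_v/S_v$ is strictly increasing.

*Step 1. Scores at an additive predictor.* For $g=\beta A+c\eta$, put $d=c\sigma^2$ and

$$R_i(t)=e^{i\beta}S_v(t+ia+d),\qquad e_i=R_i\,\frac{\pi_0F_0+\pi_1F_1}{\pi_0R_0+\pi_1R_1}.$$

Thus $e_i$ is the failure density that the fit expects in arm $i$. We have

$$\pi_1(F_1-e_1)=-\pi_0(F_0-e_0),\qquad \operatorname{sign}(F_1-e_1)=\operatorname{sign}\Big\{\frac{\chi_d(t+a)}{\chi_d(t)}-e^\beta\Big\}. \tag{17}$$

Since $E\{e^{c\eta}I(Y\ge t)\mid A=i\}=e^{c^2\sigma^2/2}S_v(t+ia+c\sigma^2)$, differentiation in $c$ gives $E_t^g(\eta\mid A=i)=\sigma^2\{c-h_v(t+ia+d)\}$. Also $\Psi_g(A)=\pi_1\int(F_1-e_1)$. When this score vanishes, both $e_i$ integrate to one, and

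$$\Psi_g\{\eta I(A=i)\}=\pi_i\sigma^2(m_i-c),\qquad m_i=\int e_i(t)h_v(t+ia+d)\,dt. \tag{18}$$

*Step 2. The best additive fit has $d<v$.* Take $\beta=a$ and $d=v$. By Lemma 3 and (17), $e_i=F_i$, so $\Psi_g(A)=0$. Lemma 3 also gives $(\log f_v)'(t)=1-h_v(t+v)$, and hence $m_0=m_1=1$. So $\Psi_g(\eta)=\sigma^2-v<0$. By (11), the best additive fit has $c<v/\sigma^2$.

*Step 3. $c_1>c_0$.* Let $g$ be the best additive fit. By Step 2 and Lemma 3, $\chi_d(t+a)/\chi_d(t)$ is strictly decreasing. By (17), $e_1-F_1$ is first negative and then positive, and it integrates to zero. The function $e_0-F_0$ has the opposite signs. Since $h_v$ is strictly increasing,

$$m_1>\int f_v(t)h_v(t+d)\,dt>m_0.$$

The equation $\Psi_g(\eta)=0$ says that $\pi_0m_0+\pi_1m_1=c$. Therefore $m_1>c$, and $\Psi_g(A\eta)>0$ by (18). Now (11) gives $c_1>c_0$.

*Step 4. Signs of the main effects.* Put

$$B(x)=\int\frac{\pi_0F_0(t)+\pi_1F_1(t)}{E\{e^{g^*}I(Y\ge t)\}}\,S(t+x)\,dt.$$

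Here $\Theta$ is the whole working model, so the score equations hold at $g^*$. They read

$$E\{e^{i\beta_A^*+c_i\eta}B(ia+\eta)\}=1,\qquad E\{\eta e^{c_i\eta}B(ia+\eta)\}=0,\qquad i=0,1.$$

The first equation shows that $B$ is finite, and hence strictly decreasing. If $c_i\le0$, the second expectation would be negative. So $c_i>0$.

Let $E_1$ denote expectation under the law of $\eta$ reweighted by $e^{\beta_A^*+c_1\eta}B(a+\eta)$. Then $E_1\eta=0$, and Jensen's inequality gives

$$1=E\{e^{c_0\eta}B(\eta)\}>E\{e^{c_0\eta}B(a+\eta)\}=e^{-\beta_A^*}E_1e^{(c_0-c_1)\eta}\ge e^{-\beta_A^*}.$$

Hence $\beta_A^*>0$. ∎

## Appendix 4: Proof of Theorem 3

*Part (i).* Keep $\eta=b^TX$, so that the true index is $\epsilon\eta$, and write $g_\epsilon$ for the maximizer. Since $X$ is bounded, the concave criteria (4) converge pointwise as $\epsilon\to0$ to $E(\delta)(Eg-\log Ee^g)$. This limit is uniquely maximized at zero, so $g_\epsilon\to0$.

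Define

$$\lambda_\epsilon(t)=\frac{Ef(t+\epsilon\eta)}{E\{e^{g_\epsilon}S(t+\epsilon\eta)\}},\qquad M(x)=\int G(t)f(t+x)\,dt,\qquad B_\epsilon(x)=\int G(t)\lambda_\epsilon(t)S(t+x)\,dt,$$

and put $\psi_\epsilon=\log(M/B_\epsilon)$. Let $\mathcal Z$ be the span of the constant and the terms in (1). The score equations, together with the definition of $\lambda_\epsilon$, give

$$E\big[z\,M(\epsilon\eta)\{1-e^{g_\epsilon-\psi_\epsilon(\epsilon\eta)}\}\big]=0,\qquad z\in\mathcal Z. \tag{19}$$

The function $M$ is smooth, because $f$ is a location mixture of the density $\exp(u-e^u)$, whose derivatives are integrable. Also $\lambda_\epsilon\to h$ pointwise, and $\lambda_\epsilon(t)\le Ch(t+1)$ for small $\epsilon$. By (9), $|S'|\le HS$ and $|S''|\le H(1+H)S$. For $|x|\le1$, the integrands of $B_\epsilon$, $B_\epsilon'$ and $B_\epsilon''$ are therefore bounded by a constant times $\{H(1+H)^2S\}(t-1)$, which is integrable. So $\psi_\epsilon^{(i)}(x)\to\psi_0^{(i)}(0)$ as $(\epsilon,x)\to0$, for $i=0,1,2$.

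Since $f'/f=\ell-h$ and $S'/S=-h$, at $x=0$ we have

$$(\log M)'=E_\nu(\ell-h),\qquad(\log M)''=E_\nu(\ell'-h')+\operatorname{var}_\nu(\ell-h),$$

$$(\log B_0)'=-E_\nu h,\qquad(\log B_0)''=-E_\nu h'+\operatorname{var}_\nu(h).$$

Thus $\psi_0(0)=0$, $\psi_0'(0)=\kappa_1$ and $\psi_0''(0)=\kappa_2$.

Put $\Delta_\epsilon=g_\epsilon-\psi_\epsilon(0)-\psi_\epsilon'(0)\epsilon\eta\in\mathcal Z$. The exponent in (19) tends uniformly to zero and equals $\Delta_\epsilon-\kappa_2\epsilon^2\eta^2/2+o(\epsilon^2)$. So (19) can be written as

$$E\big[z\,W_\epsilon\{\Delta_\epsilon-\kappa_2\epsilon^2\eta^2/2+o(\epsilon^2)\}\big]=0,\qquad z\in\mathcal Z,$$

with weights $W_\epsilon(X)\to1$ uniformly. These are weighted least squares equations in a fixed finite-dimensional space. It follows that

$$\Delta_\epsilon=\tfrac12\kappa_2\epsilon^2\,\Pi(\eta^2)+o(\epsilon^2),$$

where $\Pi$ is the $L^2$ projection onto $\mathcal Z$.

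If $X_j$ is two-valued, then $X_j^2$ is affine in $X_j$. If $X_j$ is independent of the other coordinates, the residual of $X_j^2$ after regression on $(1,X_j)$ is orthogonal to $\mathcal Z$. In both cases $\Pi(X_j^2)$ contains no product terms. The coefficient of $X_jX_{j'}$ in $\Pi(\eta^2)$ is therefore $2b_jb_{j'}$, which proves (i).

*Part (ii).* Put $m=1+\rho$. Then $\nu$ has density $mhS^m$, whose logarithmic derivative is $\ell-mh$. Integration by parts gives $E_\nu\phi'=E_\nu\{\phi(mh-\ell)\}$ for $\phi=1$, $h$ and $\ell$, the boundary terms vanishing by (9). As $h'=\ell h$, these three identities become

$$E_\nu\ell=mE_\nu h,\qquad E_\nu(\ell h)=\frac m2E_\nu h^2,\qquad E_\nu\ell'+\operatorname{var}_\nu(\ell)=m\operatorname{cov}_\nu(\ell,h).$$

Consequently

$$\kappa_1=mE_\nu h,\qquad\kappa_2=(m-2)\operatorname{cov}_\nu(\ell,h),\qquad\operatorname{cov}_\nu(\ell,h)=\frac m2\{\operatorname{var}_\nu(h)-(E_\nu h)^2\}.$$

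Since $1/m=1-\pi_C$, this gives (8). Finally, $\ell$ is strictly decreasing and $h$ is strictly increasing, so their covariance is negative. Hence $0<\operatorname{var}_\nu(h)<(E_\nu h)^2$. ∎
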